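# The Entanglement Price of Repeating a Private Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private bit is an entangled state that holds one bit of secret key together with a shield, which must be kept from the eavesdropper. An untrusted repeater station can extend the key by teleporting its share of key and shield through a second link. We ask whether there is a cheaper way for the standard private bit built from the swap operator, with a large shield of $L$ qubits per side. If the user on the first link only receives messages, we show that the key repeater rate is $\min\{1,E_D/L\}+O(L^{-1/3})$ for every second link, where $E_D$ is the distillable entanglement of that link. With unrestricted classical communication, the same formula holds with error $O(L^{-1/5})$ whenever $E_D$ equals the regularised Rains bound. In particular, this private bit and a perfect EPR pair together give only $(1+o(1))/L$ secret bits. We also show that the rate $1/2$, obtained by Bäuml, Christandl, Horodecki and Winter from an erasure state, is asymptotically optimal if the user on the second link sends no messages and that link has one-way distillable entanglement $o(L)$. The rate formulas extend to a family of bound entangled states with almost one bit of key.

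---

Noise limits the distance over which quantum key distribution can be carried out directly. A quantum repeater extends this distance by placing a station, Charlie, between the users Alice and Bob [1]. Charlie distils Einstein–Podolsky–Rosen (EPR) pairs with each user and joins them by teleportation. He need not be trusted, since the resulting key is independent of everything he keeps.

Secret key can also be held in mixed states, known as private states, and even in bound entangled states [2,3]. This led Bäuml, Christandl, Horodecki and Winter to define the quantum key repeater, which may produce a private state by any local operations and classical communication (LOCC) [4]. They found links with positive partial transpose (PPT) that carry almost one bit of key each, but almost none from end to end. Christandl and Ferrara bounded the one-way rate of a large class of links by their joint distillable entanglement [5]; see also [6]. Recently, following [7], the rate was shown to vanish for any two PPT links, and more generally for jointly undistillable links [8–10].

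These results say little when one link is good. Suppose that Alice and Charlie share a private bit with a large shield, and that Charlie and Bob share EPR pairs. Teleporting Charlie's share takes one pair for every qubit of it, yet delivers a single secret bit. The authors of [4] pointed out this expense and suggested looking for better protocols. Adapting an idea of Smith and Yard [11], they obtained the rate $1/2$ from one EPR pair and an erasure state without one-way distillable entanglement. To our knowledge, no existing upper bound rules out the rate $1/2$ even if the erasure state is removed.

In this work, we determine how far such savings can go for the swap private bit in the limit of a large shield. Our main results are lower bounds on the entanglement that the second link must contain. In the cases specified below they match teleportation, including the constant factor.

## Results

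*Teleporting the Shield*

Let $d=2^L$, and let $V$ be the swap operator on two $d$-dimensional systems. Alice and Charlie share the private bit [2]

$$\gamma_L=\frac12\sum_{x,y\in\{0,1\}}|xx\rangle\langle yy|\otimes\frac{V^{x\oplus y}}{d^2}.\tag{1}$$

The two qubits hold the key and the remaining systems form the shield. Charlie and Bob share an arbitrary finite-dimensional state $\tilde\rho$, which may depend on $L$. All constants in $O(\cdot)$ are absolute.

Following [4], we write $K_{A\leftrightarrow C\leftrightarrow B}$ for the key repeater rate with unrestricted communication, and $K_{A\leftarrow C\leftrightarrow B}$ for the rate when Alice sends no messages. We write $K_{A\leftrightarrow C\to B}$ when Bob sends no messages. Distillation followed by teleportation gives

$$K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)\ \ge\ K_{A\leftarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)\ \ge\ \min\Big\{1,\frac{E_D(\tilde\rho)}{L+1}\Big\}.\tag{2}$$

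*The Rate for an Arbitrary Second Link*

Our first result is that, for every $\tilde\rho$,

$$K_{A\leftarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)=\min\Big\{1,\frac{E_D(\tilde\rho)}{L}\Big\}+O(L^{-1/3}).\tag{3}$$

The proof turns a key repeater protocol into an entanglement distillation protocol. Suppose that $n$ copies yield $k$ secret bits. We write the test for privacy as a matrix indexed by the $n$-bit raw keys, and expand a power of this matrix as a sum over walks on the hypercube. Walks that change substantially fewer than $k$ positions contribute almost nothing. A walk that changes position $i$ contains an operation by which Bob recovers Charlie's $i$-th shield.

Thus about $k$ shields have reached Bob. He need not know which ones, and different walks may require different recovery operations. We give a distillation protocol that overcomes both difficulties by sacrificing a small random part of each shield. See Supplementary Notes 2 and 3.

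*Unrestricted Communication*

If Alice may measure her shield and discuss the outcomes with Charlie, we obtain

$$K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)\le\big(1+O(L^{-1/5})\big)\frac{E_U(\tilde\rho)}{L}+O\big(2^{-L^{1/5}}\big).\tag{4}$$

Here $E_U$ is a regularised relative entropy distance from undistillable operators. It lies between $E_D$ and the regularised Rains bound [12]. It equals $E_D$ for pure states, maximally correlated states and erasure states, also when these are accompanied by any undistillable state. For all these links, (2) and (4) determine the rate to leading order. For example, with $e$ EPR pairs and $1\le e\le L$,

$$K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\Phi_2^{\otimes e})=\big(1+O(L^{-1/5})\big)\frac eL.\tag{5}$$

So the rate can be arbitrarily small even though the first link holds perfect key and the second is noiseless. The proof is in Supplementary Note 4.

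*The Erasure Protocol Is Asymptotically Optimal*

In Supplementary Note 4 we also prove that, for every $\tilde\rho$,

$$K_{A\leftrightarrow C\to B}(\gamma_L\otimes\tilde\rho)\le\frac12+\frac{E_D^{\to}(\tilde\rho)}{2L}+O(L^{-1/5}),\tag{6}$$

where $E_D^\to$ is the one-way distillable entanglement from Charlie to Bob. Hence no link with $E_D^\to=o(L)$ improves asymptotically on the rate $1/2$ of [4] in this model. Erasure states with one extra EPR pair attain (6), up to the error term, at all rates between $1/2$ and $1$.

The same bound holds for unrestricted communication with $E_D$ in place of $E_D^\to$. The unrestricted rate therefore tends to one if and only if $E_D(\tilde\rho)\ge(1-o(1))L$.

*Bound Entangled States*

In Supplementary Note 5 we construct PPT states $\rho_L$ whose key rate tends to one, and for which (3)–(6) hold in place of $\gamma_L$. There is thus no fixed number of EPR pairs per secret bit that suffices to extend the key of every bound entangled state.

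## Discussion

Our results also constrain key distillation between two parties. Suppose that private states are distilled from $\gamma_L$ or $\rho_L$ at rate $K$, and that one party's output, including its shield, has $q$ qubits per input copy. This output can be teleported, so (4) gives $q\ge(1-o(1))KL-o(1)$. To leading order, the shield cannot be compressed. Earlier bounds on shield size [10,13] apply to wide classes of states, but demand only a constant number of qubits per key bit.

Two limitations should be noted. The error terms decay slowly, so the results do not apply to small shields. Moreover, we have not shown that $E_U$ can be replaced by $E_D$ for unrestricted communication. By (3), any advantage over teleportation that persists for large $L$ would have to rely on messages sent by Alice.

## Supplementary Note 1

### Definitions

Logarithms are binary. We write $\pi$ for a maximally mixed state and $\Phi_M$, or $\Phi$, for the maximally entangled state of Schmidt rank $M$. For a possibly unnormalised vector $\psi$, the marginal of $|\psi\rangle\langle\psi|$ on $X$ is $\psi_X$. Since our error terms have unspecified constants, we may assume that $L$ exceeds an absolute constant.

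The key repeater rate is the supremum of $\lim k/n$ over sequences of LOCC protocols with the following property [4]. They act on $n\to\infty$ copies of both links, and after Charlie is traced out, the output approaches in trace norm a private state with $k$ key bits.

A *$k$-test* is an operator $0\le\Pi\le\mathbb 1$ on $AB$ that accepts every separable state with probability at most $2^{-k}$. A private state with $k$ key bits passes a $k$-test with certainty, namely its *privacy test*, which undoes the twisting and projects the key part onto $\Phi_{2^k}$ [3, Lemma 7]. Tensor products of privacy tests are privacy tests. An LOCC operation on $AB$ followed by a $k$-test is again a $k$-test.

We use the following standard facts.

**(F1)** For $\tau\ge0$ we have $\tau_{XY}\le|X|\,\mathbb 1_X\otimes\tau_Y$. A marginal of a sum of $N$ vectors is at most $N$ times the sum of their marginals. Applying a contraction to a system that is then traced out can only decrease a marginal.

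**(F2)** If an LOCC instrument turns $\omega$ into states $\omega^t_{CB}$ with probabilities $p_t$, then $E_D(\omega)\ge\sum_tp_t[H(B)-H(CB)]_{\omega^t}$. If Bob sends no messages, the same holds for $E_D^\to$. This is the hashing inequality [14].

**(F3)** If $E_D(\omega)=0$, no LOCC protocol on any number of copies reaches fidelity greater than $1/M$ with $\Phi_M$ [15].

**(F4)** $E_D(\omega\otimes\Phi_M)=E_D(\omega)+\log M$. For $E_D(\omega)=0$ this follows from (F3), since $\Phi_M$ is at most $M$ times a separable state. Otherwise, distil in many stages and let each stage supply the EPR pairs for the next. The pairs for the first stage are distilled from $\omega$ at vanishing relative cost.

**Lemma 1.** *Inequality (2) holds, and $K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)\le1$.*

**Proof.** Teleporting Charlie's share of one copy takes $L+1$ EPR pairs, which gives (2). Dephasing the key part of $\gamma_L$ gives a separable state $\hat\gamma$ with $\gamma_L\le2\hat\gamma$. The output of any protocol on $n$ copies therefore passes a $k$-test with probability at most $2^{n-k}$. ∎

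### Normal Form of a Protocol

Consider a protocol acting on $\gamma_L^{\otimes n}\otimes\omega$, where $\omega$ is any state of Charlie and Bob. Announcing all Kraus indices gives an LOCC instrument with outcomes $t$ and Kraus operators $A_t\otimes C_t\otimes B_t$. We allow the final $k$-test $\Pi_t$ to depend on $t$. If Alice sends no messages, her operations can be postponed and absorbed into the tests, so that $A_t=\mathbb 1$. Likewise, $B_t=\mathbb 1$ if Bob sends no messages.

Let $A'$ and $C'$ be the shields. Introduce references $\tilde R=\tilde R_1\cdots\tilde R_n$ and $R=R_1\cdots R_n$, with $L$ qubits in each factor. We identify subsets of $\{1,\dots,n\}$ with bit strings. From now on, $V^x$ swaps $\tilde R_i$ with $R_i$ for every $i\in x$. Then

$$2^{-n/2}\sum_{x\in\{0,1\}^n}|xx\rangle\otimes V^x|\Phi\rangle_{A'\tilde R}|\Phi\rangle_{C'R}$$

purifies $\gamma_L^{\otimes n}$. With $|\omega\rangle$ a purification of $\omega$, put

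$$a_{t,x}=A_t|x\rangle|\Phi\rangle_{A'\tilde R},\qquad\psi_{t,x}=2^{-n/2}(C_t\otimes B_t)|x\rangle|\Phi\rangle_{C'R}|\omega\rangle.$$

These are vectors on $A\tilde R$ and $RBE$, respectively. Here $A$ and $B$ are the outputs of Alice and Bob, while $E$ contains Charlie's output and the system purifying $\omega$. The final vectors and the acceptance probability are

$$\Psi_t=\sum_xV^x(a_{t,x}\otimes\psi_{t,x}),\qquad P=\sum_t\langle\Psi_t|\Pi_t|\Psi_t\rangle.$$

The protocol preserves the trace and does not touch the references. Hence, for all $x$ and $y$,

$$\sum_t(a_{t,y})_{\tilde R}\otimes(\psi_{t,x})_R=2^{-n}\,\pi_{\tilde R}\otimes\pi_R.\tag{7}$$

## Supplementary Note 2

### Expansion in Walks

We sort the contributions to the acceptance probability by the raw key bits they change. This is in the spirit of the polynomial method for direct product theorems [16].

Fix $\kappa\in(0,1]$ and omit all $t$ with $A_t=0$. Define

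$$w_{t,x}=\sum_y\kappa^{|x\oplus y|}\|a_{t,y}\|^2,\qquad u_{t,x}=\frac{a_{t,x}}{\sqrt{w_{t,x}}},\qquad\phi_{t,x}=\sqrt{w_{t,x}}\,\psi_{t,x}.$$

Then $\|u_{t,x}\|\le1$. The triangle inequality for Hamming distance and (7) give

$$w_{t,x}\le\kappa^{-|x\oplus y|}w_{t,y},\qquad Z:=\sum_{t,x}\|\phi_{t,x}\|^2=(1+\kappa)^n.\tag{8}$$

In Supplementary Note 3, where $A_t=\mathbb 1$, we instead set $w_{t,x}=1$.

Let $\mathcal J_t$ map a family $(\xi_x)_x$ of vectors on $RB$ to $\sum_xV^x(u_{t,x}\otimes\xi_x)$. The operator $Q^t=\mathcal J_t^\dagger\Pi_t\mathcal J_t$ is positive, and its blocks are the operators

$$Q^t_{yx}=\langle u_{t,y}|\Pi_tV^{x\oplus y}|u_{t,x}\rangle$$

on $RB$. With $\phi_t=(\phi_{t,x})_x$, we have $P=\sum_t\langle\phi_t|Q^t|\phi_t\rangle$.

A *walk* is a sequence $\mathbf x=(x_0,\dots,x_r)$ of bit strings. Its *pattern* is $\mathbf S=(S_1,\dots,S_r)$, where $S_j=x_{j-1}\oplus x_j$. Let $U_j=S_j\setminus(S_1\cup\dots\cup S_{j-1})$ be the set of positions first changed in step $j$, and let $U=\bigcup_jU_j$. At most $2^{r|U|}$ patterns have a given set $U$. We have

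$$(Q^t)^r=\sum_{\mathbf x}|x_r\rangle\langle x_0|\otimes Q^t_{\mathbf x},\qquad Q^t_{\mathbf x}=Q^t_{x_rx_{r-1}}\cdots Q^t_{x_1x_0}.\tag{9}$$

**Lemma 2.** *Fix $t$ and a walk $\mathbf x$. Let $\beta_j$ be the marginal of $u_{t,x_j}$ on $\tilde R_{U_j}$, regarded as an operator on $R_{U_j}$; it is a number in $[0,1]$ if $U_j$ is empty. Then*

$$\|Q^t_{\mathbf x}\|\le2^{-rk}\qquad\text{and}\qquad Q^t_{\mathbf x}=\langle\varphi|_{R_U\bar B}\,W.$$

*Here $W:B\to\bar B\,R_U^{\rm new}B$ is a contraction, $R_U^{\rm new}$ replaces $R_U$ in the output, and $\varphi_{R_U}=\bigotimes_j\beta_j$.*

**Proof.** Since $\Pi_t$ is a $k$-test, $Q^t_{xx}\le2^{-k}\mathbb 1$. Positivity of $Q^t$ gives $\|Q^t_{yx}\|\le2^{-k}$, and the first claim follows.

For the second claim, use a separate copy $A^j\tilde R^j$ of $A\tilde R$ for each factor. Suppressing $t$,

$$Q_{\mathbf x}=\Big(\bigotimes_j\langle u_{x_j}|\Big)\Big(V^{S_r}_{\tilde R^rR}\cdots V^{S_1}_{\tilde R^1R}\Big)W,\qquad W=\Pi_{A^rB}\cdots\Pi_{A^1B}\bigotimes_j|u_{x_{j-1}}\rangle.$$

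The operator $W$ is a contraction and does not act on $R$. The middle factor permutes registers. For $i\in U_j$ it moves $R_i$ to the slot $\tilde R^j_i$, and for $i\notin U$ it leaves $R_i$ in place.

Call the auxiliary registers that move into the slots $R_U$ by the name $R_U^{\rm new}$, and call all other auxiliary registers $\bar B$. Undoing the permutation turns $\bigotimes_ju_{x_j}$ into a vector $\varphi$ on $R_U\bar B$ with the stated marginal. ∎

## Supplementary Note 3

### From Secret Key to Mutual Information

In this note Alice sends no messages. We first show that Bob is strongly correlated with every choice of small subsystems of the references.

**Lemma 3.** *Let $K=K_{A\leftarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)$, and fix integers $r\ge1$ and $1\le\ell\le L$. For a sequence $n\to\infty$, Charlie and Bob can turn $\tilde\rho^{\otimes n}$ by LOCC into a state $\psi_{RB}$ with $\psi_R=\pi$ and the following property. For all factorisations $R_i=R_i'R_i''$ in which $R_i'$ has $\ell$ qubits, the system $R'=R'_1\cdots R'_n$ satisfies*

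$$I(R':B)\ge2\ell n\Big(K-\frac2r-\frac{r+1}{\ell}-o(1)\Big),$$

*uniformly in the factorisations.*

**Proof.** Take protocols with $k/n\to K$ and $P\ge1-\varepsilon$, where $\varepsilon\to0$. Consider the unit vector

$$\psi=\sum_{t,x}|x\rangle|t\rangle|t\rangle\otimes\psi_{t,x}.$$

We count one copy of $t$ as part of $B$, and $x$ and the other copy as part of $E$. Then $\psi_R=\pi$. Charlie and Bob produce $\psi_{RB}$ by running the protocol on a uniformly random $x$ and a locally prepared $\Phi_{C'R}$.

Here $u_{t,x}=|x\rangle|\Phi\rangle$, so $\mathcal J_t$ is an isometry. The operator $Q=\bigoplus_tQ^t$ therefore satisfies $0\le Q\le\mathbb 1$. Since $(1-z^r)^2\le r(1-z)$ on $[0,1]$,

$$\|\psi-Q^r\psi\|^2\le r\varepsilon.$$

Put $s=k-2n/r$. We may assume $s>0$, since otherwise the claim is trivial. Expand $Q^r$ using the adjoint of (9). For a fixed pattern, $x_0\mapsto x_r$ is a bijection, so the sum of all walks with that pattern has norm at most $2^{-rk}$. The patterns with $|U|<s$ thus contribute at most $2^{n+rs-rk}=2^{-n}$ in norm.

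It follows that $\psi$ is within $o(1)$ of $\psi'=\sum_{\mathbf x:\,|U|\ge s}\xi_{\mathbf x}$, where

$$\xi_{\mathbf x}=\sum_t|x_0\rangle|t\rangle|t\rangle\otimes(Q^t_{\mathbf x})^\dagger\psi_{t,x_r}.$$

In Lemma 2 we now have $\varphi_{R_U}=\pi$. By (F1), there are states $\sigma$ and $\sigma'$ with

$$(\xi_{\mathbf x})_{RE}\le\pi_{R_U}\otimes\sigma_{R_{U^c}E}\le2^{\ell(n-2|U|)}\,\mathbb 1_{R'}\otimes\sigma'_{R''E}.$$

There are at most $2^{(r+1)n}$ walks. Hence, for some state $\sigma''$,

$$\psi'_{RE}\le2^{2(r+1)n+\ell(n-2s)}\,\mathbb 1_{R'}\otimes\sigma''_{R''E}.$$

Conditional entropy is at least conditional min-entropy. Its continuity bound depends only on $|R'|$ [17], so

$$H(R'|R''E)_\psi\ge\ell(2s-n)-2(r+1)n-o(n).$$

Since $\psi$ is pure, $I(R':B)=\ell n+H(R'|R''E)$. This proves the claim. ∎

### From Mutual Information to Distillable Entanglement

For a state $\omega_{RB}$, the transpose decoder [18] is the channel from $B$ to a copy of $R$ whose adjoint is

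$$Y\mapsto\omega_B^{-1/2}\operatorname{tr}_R[(Y^T\otimes\mathbb 1)\omega]\,\omega_B^{-1/2}.$$

Its output has fidelity

$$f(R|B)=|R|^{-1}\operatorname{tr}\big[(\omega\,\omega_B^{-1/2})^2\big]=|R|^{-2}\,2^{\tilde D_2(\omega\|\pi\otimes\omega_B)}$$

with $\Phi$. Here $\tilde D_2$ is the sandwiched Rényi divergence, which obeys data processing [19]. In particular, enlarging $B$ cannot decrease $f$. Restricting $Y$ to a tensor factor $R_i$ gives the transpose decoder of $\omega_{R_iB}$. A single decoder therefore attains all the fidelities $f(R_i|B)$ at once.

We need three further results.

**(F5)** Let $\tau_{RB}\ge0$, and suppose that every channel on $B$ leaves overlap at most $\delta$ with $\Phi_{|R|}$. Then $\tau\le\delta|R|^2\,\pi_R\otimes\sigma_B$ for some state $\sigma$ [20].

**(F6)** Let $0\le\tau_{RY}\le c\,\pi_R\otimes\sigma_Y$, where $\sigma$ is a state and $\operatorname{tr}\tau\le1$. After a Haar random unitary on $R=R_aR_b$, we have $\mathbb E\|\tau_{R_aY}-\pi\otimes\tau_Y\|_1\le\sqrt c/|R_b|$ [21].

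**(F7)** For states $\omega$ and $\sigma$ [22],

$$D(\omega\|\sigma)=\log e\int_1^\infty\Big(\frac{\operatorname{tr}(\omega-z\sigma)_+}{z}+\frac{\operatorname{tr}(\sigma-z\omega)_+}{z^2}\Big)dz.$$

The next lemma says that correlation with a small random subsystem can only come from an ability to recover nearly the whole system.

**Lemma 4.** *Let $\omega_{RB}$ be a state with $\omega_R=\pi$, where $R$ has $L>4\ell$ qubits and $\ell\ge2$. Apply a Haar random unitary to $R$ and split $R=R'R''$, with $\ell$ qubits in $R'$. Apply an independent Haar random unitary to $R''$ and split $R''=\hat R\check R$, with $3\ell$ qubits in $\hat R$. Then*

$$\mathbb E\,f(\check R|BR'\hat R)\ge\frac{\mathbb E\,I(R':B)}{2\ell}-O\Big(\frac{\log\ell}{\ell}\Big).$$

**Proof.** Put $a=2^\ell$, and let $\psi_{RBE}$ purify $\omega$. We begin with a decomposition that is fixed before the unitaries are chosen. Let $\mathcal C$ be the set of vectors $v$ such that $v_{RE}\le a^4\pi_R\otimes\sigma_E$ for some state $\sigma_E$. It is compact, convex and invariant under phases, and it contains $0$.

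Let $g$ be the point of $\mathcal C$ nearest to $\psi$, and put $b=\psi-g$. Then $\|g\|,\|b\|\le1$, and $|\langle b|v\rangle|\le\operatorname{Re}\langle b|g\rangle\le1$ for all $v\in\mathcal C$. For every isometry $W:B\to\bar RB'$ and unit vector $\xi$ on $B'E$, the vector $a^2W^\dagger(\Phi_{R\bar R}\otimes\xi)$ lies in $\mathcal C$. So (F5) applies to $b_{RB}$ with $\delta=a^{-4}$. After the first unitary, (F6) gives

$$\mathbb E\|b_{R'B}-\pi\otimes b_B\|_1\le1/a.\tag{10}$$

Next we define a measurement for Bob. Choose a state $\sigma_B\ge(\omega_B+b_B)/2$ and put $\sigma=\pi_{R'}\otimes\sigma_B$. Let $T$ project onto the positive part of $\omega_{R'B}-\ell\sigma$, and let $\eta=\|T\psi\|^2$.

The quantity $\operatorname{tr}(\omega_{R'B}-z\sigma)_+$ is always at most $1$, and it is at most $\eta$ for $z\ge\ell$. By (F1) it vanishes for $z\ge2a^2$. Thus (F7) gives

$$I(R':B)\le D(\omega_{R'B}\|\sigma)\le\log(e\ell)+\eta(2\ell+1).\tag{11}$$

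Moreover $\operatorname{tr}T\sigma\le1/\ell$, so (10) implies $\mathbb E\|Tb\|^2\le2/\ell+1/a$.

We now show that Bob can decode when the outcome $T$ occurs. The projector $T$ acts on $R'B$ and does not depend on the second unitary. Also, $(Tg)_{R''E}\le a^4\pi\otimes\sigma_E$ for some state $\sigma_E$. By (F6),

$$\mathbb E\|(Tg)_{\check RE}-\pi\otimes(Tg)_E\|_1\le1/a.$$

By Uhlmann's theorem and the Powers–Størmer inequality, Bob has isometries $W$ on $BR'\hat R$, depending on the unitaries, with $\mathbb E\|(\mathbb 1-\Phi)WTg\|^2\le1/a$. Here $\Phi$ acts on $\check R$ and a part of Bob's output. Put $\eta'=\|\Phi WT\psi\|^2$. Since $\psi=g+b$,

$$\mathbb E(\eta-\eta')\le2\,\mathbb E\|Tb\|^2+2/a\le8/\ell.$$

The test $TW^\dagger\Phi WT$ accepts $\omega$ with probability $\eta'$. It accepts $\pi_{\check R}\otimes\omega_{BR'\hat R}$ with probability $\eta/|\check R|^2$. For $\eta>0$, data processing yields

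$$f(\check R|BR'\hat R)\ge\eta'^2/\eta\ge\eta-2(\eta-\eta'),$$

and the final bound is trivial for $\eta=0$. Taking expectations and using (11) completes the proof. ∎

We now combine the positions. The last step of the protocol, which locates the faulty pairs before hashing, follows an idea used for high-dimensional isotropic states in [23].

**Proposition 5.** *Let $\omega$ be a state on $R_1\cdots R_nB$ with $\omega_R=\pi$, where each $R_i$ has $L$ qubits, and let $2\le\ell<L/5$. Suppose that $I(R':B)\ge2\ell s$ for every choice of $\ell$-qubit tensor factors $R_i'$ of $R_i$. Then, across $R:B$,*

$$E_D(\omega)\ge sL-n\,O\Big(\ell+\frac{L\log\ell}{\ell}\Big).$$

**Proof.** Charlie applies the random unitaries of Lemma 4 independently to each $R_i$ and teleports all $R_i'\hat R_i$ to Bob. Since $\omega_R=\pi$, the chain rule reads

$$I(R':B)=\sum_iI(R_i':BR'_{<i}).$$

Apply Lemma 4 at position $i$, with side information $BR'_{<i}$ and the earlier unitaries held fixed. Summing over $i$, we find a choice of unitaries for which the numbers $f_i=f(\check R_i|BR'\hat R)$ satisfy

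$$\sum_if_i\ge s-n\,O(\ell^{-1}\log\ell).$$

Bob applies the transpose decoder for $\check R_1\cdots\check R_n$. The parties now hold $n$ pairs with fidelities $f_i$. They twirl each pair independently to isotropic form. The result is a mixture of tensor products in which each pair is either *good*, in the state $\Phi$, or *bad*, in the state proportional to $\mathbb 1-\Phi$. Pair $i$ is good with probability $f_i$.

Charlie teleports another $\ell$ qubits of each pair. Bob tests whether these qubits and their partners are in the state $\Phi_{2^\ell}$, and announces the outcomes. They keep the remaining $L'=L-5\ell$ qubits of each pair that passes. A good pair always passes and remains good. A bad pair passes with probability at most $4^{-\ell}$ and remains bad.

Given the outcomes, Bob's marginal on the kept pairs is maximally mixed. Their joint entropy is at most $n$ plus $2L'$ times the expected number of bad pairs among them. By (F2),

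$$E_D(\omega\otimes\Phi_2^{\otimes5\ell n})\ge L'\Big(\sum_if_i-n4^{-\ell}\Big)-n.$$

Subtract the $5\ell n$ borrowed EPR pairs by (F4), and use $s\le n$. ∎

**Theorem 6.** *For every state $\tilde\rho$,*

$$K_{A\leftarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)=\min\{1,E_D(\tilde\rho)/L\}+O(L^{-1/3}).$$

**Proof.** The state of Lemma 3 has $E_D(\psi_{RB})\le nE_D(\tilde\rho)$. Proposition 5 therefore gives

$$K\le\frac{E_D(\tilde\rho)}L+O\Big(\frac1r+\frac r\ell+\frac\ell L+\frac{\log\ell}\ell\Big).$$

Choose $r=\lceil L^{1/3}\rceil$ and $\ell=\lceil L^{2/3}\rceil$, and combine with Lemma 1. ∎

## Supplementary Note 4

### Protocols with Messages from Alice

We now allow arbitrary $A_t$ and fix $\kappa=2^{-h}$ with $h=L^{1/5}$. The operators $\beta_j$ of Lemma 2 need no longer be maximally mixed. We will use (7) to show that their large eigenvalues rarely matter.

A *$(U,\eta)$-decoder* consists of a contraction $W:B\to\bar BB'$ and a vector $\varphi$ on $R_U\bar B$ with $\|\varphi\|\le1$ and $\varphi_{R_U}\le\eta\mathbb 1$.

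**Proposition 7.** *Let $m\ge0$ and $c\in\{1,2\}$. Let $J_t$ be contractions on $BE$ with $\sum_t\langle J_t\Psi_t|\Pi_t|J_t\Psi_t\rangle\ge1/2$. Suppose that for all $U$, all $\eta>0$ and all families of $(U,\eta)$-decoders,*

$$\frac1Z\sum_{t,x}\big\|\langle\varphi_{t,x}|W_{t,x}J_t\phi_{t,x}\big\|^2\le2^{m+1}\,\eta\,d^{-(c-1)|U|}.\tag{12}$$

*Then*

$$k\le\big(1+O(L^{-1/5})\big)\frac m{cL}+O(\kappa n+1).$$

**Proof.** Put $\chi_{t,x}=J_t\phi_{t,x}$ and $r=\lceil L^{2/5}\rceil$. We have $\sum_t\langle\chi_t|Q^t|\chi_t\rangle\ge1/2$ and $\sum_t\|\chi_t\|^2\le Z$. Jensen's inequality, followed by (9) and Cauchy–Schwarz, gives

$$(2Z)^{-r}\le\frac1Z\sum_t\langle\chi_t|(Q^t)^r|\chi_t\rangle\le\sum_{\mathbf S}\nu_{\mathbf S},\qquad\nu_{\mathbf S}^2=\frac1Z\sum_{t,x}\|Q^t_{\mathbf x}\chi_{t,x}\|^2.\tag{13}$$

In the last sum, $\mathbf x$ is the walk with pattern $\mathbf S$ that starts at $x$. Lemma 2 gives $\nu_{\mathbf S}\le\min\{1,2^{-rk}\}$. We claim that also

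$$\nu_{\mathbf S}\le3\sqrt r\,\Delta^{1/(2r+2)},\qquad\Delta=2^m(\kappa^rd^c)^{-|U|}.\tag{14}$$

We may assume $\Delta<1$. Put $\mu=\Delta^{-1/(r+1)}$ and $\lambda=\mu\kappa^{-|U|}\ge1$. For each $(t,x)$, take $W$, $\varphi$ and $\beta_j$ from Lemma 2. Let $G_j$ project onto the eigenvalues of $\beta_j$ that are at most $\lambda d^{-|U_j|}$, and put $G=\bigotimes_jG_j$. Then

$$Q^t_{\mathbf x}\chi_{t,x}=\langle G\varphi|W\chi_{t,x}+\langle\varphi|W(\mathbb 1-G)\chi_{t,x}.$$

The pair $(W,G\varphi)$ is a $(U,\lambda^rd^{-|U|})$-decoder. By (12), the squared norms of the first terms sum to at most $2Z\Delta\mu^r=2Z/\mu$.

For the second terms, use $\mathbb 1-G\le\sum_j\lambda^{-1}d^{|U_j|}\beta_j$. Since $|x\oplus x_j|\le|U|$, inequality (8) gives

$$\langle\chi_{t,x}|\beta_j|\chi_{t,x}\rangle\le\langle\phi_{t,x}|\beta_j|\phi_{t,x}\rangle\le\kappa^{-|U|}\operatorname{tr}\big[V^{U_j}\big((a_{t,x_j})_{\tilde R}\otimes(\psi_{t,x})_R\big)\big].$$

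By (7), the traces sum over $t$ and $x$ to $d^{-|U_j|}$. The squared norms of the second terms therefore sum to at most $r\kappa^{-|U|}/\lambda=r/\mu$. As $Z\ge1$, we obtain $\nu_{\mathbf S}\le(\sqrt2+\sqrt r)/\sqrt\mu$, which proves (14).

Now set

$$\theta=\frac{r+h}{cL-rh},\qquad\vartheta=(2r+2)\theta=O(L^{-1/5}).$$

This choice gives $2^r(\kappa^rd^c)^{-\theta}=\kappa$. Take the geometric mean of the bound $2^{-rk}$ and the bound (14), with weights $1-\vartheta$ and $\vartheta$. Inserting it into (13) yields

$$(2Z)^{-r}\le3\sqrt r\;2^{\theta m-(1-\vartheta)rk}\sum_U\kappa^{|U|}=3\sqrt r\;2^{\theta m-(1-\vartheta)rk}\,Z.$$

Hence $(1-\vartheta)k\le\theta m/r+2\log Z+3$. Finally, $\theta/r=(1+O(L^{-1/5}))/(cL)$ and $\log Z=O(\kappa n)$. ∎

### Relative Entropy Bound

Let $\mathcal U$ be the set of positive bipartite operators $\sigma$ such that

$$\operatorname{tr}\big[\Phi_M\,\Lambda(\sigma^{\otimes j})\big]\le1/M$$

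for all $j$, all $M$ and all LOCC channels $\Lambda$. Define

$$E_U(\rho)=\inf_{q\ge1}\ \inf_{\sigma\in\mathcal U}\ \frac1qD(\rho^{\otimes q}\|\sigma).$$

The set $\mathcal U$ contains every $\sigma\ge0$ with $\|\sigma^\Gamma\|_1\le1$, where $\Gamma$ is the partial transpose [12]. By (F3) it also contains every undistillable state. Thus $E_U$ is at most the regularised Rains bound, and $E_U(\rho\otimes\beta)\le E_R^\infty(\rho)$ whenever $E_D(\beta)=0$. Here $E_R^\infty$ is the regularised relative entropy of entanglement. Data processing under the test $\Phi_M$ gives $E_D\le E_U$, as for the Rains bound.

**Theorem 8.** *For every state $\tilde\rho$,*

$$K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)\le\big(1+O(L^{-1/5})\big)\frac{E_U(\tilde\rho)}L+O\big(2^{-L^{1/5}}\big).$$

**Proof.** Fix $\delta>0$, an integer $q$, and $\sigma\in\mathcal U$ with $D(\tilde\rho^{\otimes q}\|\sigma)<\infty$. Put $j=\lceil n/q\rceil$ and $m=j(D(\tilde\rho^{\otimes q}\|\sigma)+\delta)$. By the asymptotic equipartition property [24], there are states $\omega\le2^m\sigma^{\otimes j}$ whose trace distance from $\tilde\rho^{\otimes qj}$ tends to zero. Run a sequence of repeater protocols on $\omega$, discarding surplus copies. The acceptance probability still tends to one.

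We verify (12) with $J_t=\mathbb 1$ and $c=1$. It is trivial for $\eta>1$, so let $\eta\le1$ and $M=\lfloor1/\eta\rfloor$. Consider the following LOCC protocol on $\omega$.

Charlie draws $x$ uniformly and then $y$ with probability $\kappa^{|x\oplus y|}/Z$. He prepares $|x\rangle|\Phi\rangle_{C'R}$ as his own input and plays Alice's part on the input $|y\rangle\langle y|\otimes\pi_{A'}$. After running the repeater protocol with Bob, he announces $x$. The unnormalised state for the outcome $(t,x)$ is $(\phi_{t,x})_{RB}/Z$. Bob now applies a channel that has $W_{t,x}$ as one Kraus operator.

Add Schmidt components in new dimensions to make $\varphi_{t,x}$ a unit vector whose squared Schmidt coefficients are still at most $\eta$. By Nielsen's theorem [25], an LOCC channel maps this vector to $\Phi_M$. The parties finish by applying that channel.

By monotonicity of fidelity, the final overlap with $\Phi_M$ is at least the left side of (12). Since $\omega\le2^m\sigma^{\otimes j}$, it is at most $2^m/M\le2^{m+1}\eta$. Apply Proposition 7, divide by $n$, and optimise over $\delta$, $q$ and $\sigma$. ∎

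For $e$ EPR pairs we have $E_D=E_U=e$. Lemma 1 and Theorem 8 then give (5).

### Hashing Bound

**Theorem 9.** *For every state $\tilde\rho$,*

$$K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho)\le\frac12+\frac{E_D(\tilde\rho)}{2L}+O(L^{-1/5}).$$

*The same holds for $K_{A\leftrightarrow C\to B}$ with $E_D^\to$ in place of $E_D$.*

**Proof.** Take a protocol on $n_0$ copies that passes a privacy test for $k_0$ bits with probability at least $1-\varepsilon$. Let $h_B$ and $h_E$ be the entropies of $B$ and $E$ in its normalised final vectors, averaged over $t$. Charlie can prepare the purified first link himself and play Alice's part. So (F2) gives

$$h_B-h_E\le n_0E_D(\tilde\rho).$$

If Bob sends no messages, this holds with $E_D^\to$, and the rest of the proof is unchanged.

Run the protocol $N$ times, so that $n=Nn_0$. Accept if at least $(1-2\varepsilon)N$ privacy tests accept. By a union bound over subsets of runs, this is a $k$-test with $k=N((1-2\varepsilon)k_0-1)$. Its acceptance probability tends to one as $N\to\infty$. From now on, our notation refers to this combined protocol.

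Put $p_t=\|\Psi_t\|^2$, $D_B=2^{N(h_B+\delta)}$ and $D_E=2^{N(h_E-\delta)}$, where $\delta>0$. Set $J_t=0$ if $p_t=0$. Otherwise set $J_t=J^B_t\otimes J^E_t$, where

- $J^B_t$ projects onto the eigenvalues of $(\Psi_t)_B$ that are at least $p_t/D_B$;
- $J^E_t$ projects onto the eigenvalues of $\sigma_t=\sum_x(\phi_{t,x})_E$ that are at most $NZp_t/D_E$.

The rank of $J^B_t$ is at most $D_B$. By the law of large numbers, these projectors remove total weight $o(1)$ from the vectors $\Psi_t$. Likewise, the eigenvalues of $(\Psi_t)_E$ above $p_t/D_E$ have total weight $o(1)$. The rank of $\mathbb 1-J_t^E$ is at most $D_E\operatorname{tr}\sigma_t/(NZp_t)$, so

$$\sum_t\|(\mathbb 1-J^E_t)\Psi_t\|^2\le o(1)+\sum_t\frac{\operatorname{tr}\sigma_t}{NZ}=o(1)+\frac1N.$$

The acceptance condition of Proposition 7 therefore holds for large $N$.

Let $\chi=J_t\phi_{t,x}$, and let $(W,\varphi)$ be a $(U,\eta)$-decoder. Complementary marginals of a vector have the same nonzero spectrum. Thus $\varphi_{\bar B}\le\eta\mathbb 1$, and by (F1),

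$$\|\chi_{R_UB}\|=\|\chi_{R_{U^c}E}\|\le d^{\,n-|U|}NZp_t/D_E.$$

Consequently,

$$\|\langle\varphi|W\chi\|^2\le\|\chi_{R_UB}\|\operatorname{tr}\big[J^B_tW^\dagger(|\varphi\rangle\langle\varphi|\otimes\mathbb 1)W\big]\le d^{\,n-|U|}NZp_t\,\eta\,\frac{D_B}{D_E}.$$

Summing over $t$ and $x$ gives (12) with $c=2$ and

$$m=n\big(1+L+E_D(\tilde\rho)\big)+2N\delta+\log N.$$

Apply Proposition 7. Let $N\to\infty$ and $\delta\to0$, and then $n_0\to\infty$ and $\varepsilon\to0$. This proves the theorem when the distillable entanglement in question is at most $L$. Otherwise it follows from Lemma 1. ∎

### Example: Erasure States

Let

$$\tilde\rho_p=\Phi_2\otimes\big[(1-p)\Phi_d+p\,\pi\otimes|{\perp}\rangle\langle{\perp}|\big],$$

where $|{\perp}\rangle$ is Bob's erasure flag. In the protocol of [4, Supplementary Note 6], stated there for $p=1/2$, Charlie teleports his key qubit through the EPR pair and his shield through the erasure state. Bob always receives the key bit, and Eve learns nothing about it unless an erasure occurs. One-way key distillation [14] gives $K_{A\leftrightarrow C\to B}\ge1-p$.

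Convexity of the relative entropy of entanglement gives $E_U(\tilde\rho_p)\le1+(1-p)L$. By Theorem 8,

$$K_{A\leftrightarrow C\leftrightarrow B}(\gamma_L\otimes\tilde\rho_p)=1-p+O(L^{-1/5}).$$

So unrestricted communication does not improve this protocol asymptotically. For $p\le1/2$ the state is degradable, and $E_D^\to(\tilde\rho_p)$ equals its coherent information $1+(1-2p)L$ [26]. The right side of (6) is then $1-p+O(L^{-1/5})$, which shows that (6) is asymptotically tight.

## Supplementary Note 5

### Example: PPT States

We add the separable hiding states of [2] to $\gamma_L$ as a second, smaller shield.

**Proposition 10.** *There are PPT states $\rho_L$ with key rate $1-O(L^{-1/3})$ that can be made from one copy of $\gamma_L$ by local operations and shared randomness. For every $\tilde\rho$, they satisfy*

$$K_{A\leftarrow C\leftrightarrow B}(\rho_L\otimes\tilde\rho)\ge\big(1-O(L^{-1/3})\big)\min\{1,E_D(\tilde\rho)/L\}.$$

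*Consequently, (3)–(6) hold with $\rho_L$ in place of $\gamma_L$.*

**Proof.** Put $j=\lceil L^{1/4}\rceil$. Let $\rho_s$ and $\rho_a$ be the symmetric and antisymmetric Werner states of local dimension $D=2j$. Define

$$\tau_0=\rho_s^{\otimes j},\qquad\tau_1=\Big(\frac{\rho_s+\rho_a}2\Big)^{\otimes j},\qquad Y_\pm=\Big(\frac{\tau_0\pm\tau_1}2\Big)^{\otimes j}.$$

The states $\tau_0$ and $\tau_1$ are separable. So are $Y_+\pm Y_-$, which are the uniform mixtures of the products $\tau_{i_1}\otimes\dots\otimes\tau_{i_j}$ of even and odd parity.

Let $\gamma_L^-$ be $\gamma_L$ with a phase flip on one key qubit. Let $\varsigma$ be the symmetric Werner state of local dimension $d$, which is separable. With $p=2^{-j}$, set

$$\begin{aligned}\rho_L={}&\frac{1-p}2\Big[\gamma_L\otimes(Y_++Y_-)+\gamma_L^-\otimes(Y_+-Y_-)\Big]\\&+\frac p2\big(|01\rangle\langle01|+|10\rangle\langle10|\big)\otimes\varsigma\otimes\tau_0^{\otimes j}.\end{aligned}$$

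This state is made from $\gamma_L$ by local operations and randomness that Charlie can send to Alice. All our upper bounds therefore carry over.

We check the PPT property. The blocks for the key values $00$ and $11$ are separable, so it suffices to show

$$\pm(1-p)\,(V/d^2)^\Gamma\otimes Y_-^\Gamma\le p\,\varsigma^\Gamma\otimes(\tau_0^\Gamma)^{\otimes j}.\tag{15}$$

For the first factor, $0\le(V/d^2)^\Gamma=\Phi_d/d\le\varsigma^\Gamma$. For the second, we have

$$\rho_s^\Gamma=\frac{\mathbb 1+D\Phi_D}{D(D+1)},\qquad\Big(\frac{\rho_s+\rho_a}2\Big)^\Gamma=\frac{\mathbb 1-\Phi_D}{D^2-1}.$$

Hence $0\le\tau_1^\Gamma\le(1-1/D)^{-j}\tau_0^\Gamma\le2\tau_0^\Gamma$. These operators commute, so $\pm Y_-^\Gamma\le2^{-j}(\tau_0^\Gamma)^{\otimes j}$. This proves (15).

For the key rate, note that $y=\|Y_-\|_1=(1-2^{-j})^j$. Privacy squeezing [3] replaces the blocks of $\rho_L$ by their trace norms, and can only favour Eve. It gives a Bell-diagonal state with weights

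$$\tfrac12(1-p)(1+y),\qquad\tfrac12(1-p)(1-y),\qquad\tfrac p2,\qquad\tfrac p2.$$

The one-way key rate in either direction is at least one minus their entropy [14], which is $1-O(j^22^{-j})$.

Charlie's share has $1+L+j^2\log(2j)=L+O(L^{2/3})$ qubits. He teleports as many shares to Bob as the EPR pairs distilled from $\tilde\rho$ allow. Key distillation with messages from Bob to Alice then gives the stated lower bound. ∎
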